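# MAXIMAL INEQUALITIES OVER HALF-SPACES AND POLYGONS FOR DEPENDENT RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random variables are attached to $n$ points of $\mathbb R^d$. All that is known of their dependence is a bound $|I|^H$ on the $L^p$ norm of their sum over each set $I$ of points. We determine, up to constant factors, how large the maximal sum over half-spaces can be, and over polygons when $d=2$. Móricz's inequality for rectangles extends to these classes if and only if $H>\min\{d/p,\ 1-(p-1)/(pd)\}$. Exactly one logarithm is lost on this critical curve, and an explicit power below it. We also show that second moments yield the maximal inequality used in the detection of abrupt changes precisely when the regions form a Vapnik–Červonenkis class. Finally, we find the worst-case tail of the number of observations misclassified by a least squares half-space.

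**Mathematics Subject Classification.** 60E15, 60G60, 62M40, 44A12.

*Keywords and phrases:* Maximal inequalities, detection of change-points, matchings with low crossing number, Radon transform.

## 1. INTRODUCTION

To estimate a region from dependent observations, one has to control the sum of the noise over all candidate regions at once. For intervals and rectangles, this costs only a constant factor: a bound $|I|^H$ in $L^p$ on the individual sums passes to their maximum as soon as $pH>1$, see [14, 15]. Inequalities of this kind underlie Lavielle's results on change-points [11].

Chambaz [4] extended those results to partitions of a general space. His key hypothesis, Assumption **A6**, is a maximal inequality with some exponent $h<2$. For rectangles, he derives it from a variance bound, Assumption **A6a**. For other Vapnik–Červonenkis (VC) classes, he requires moments of every order, Assumption **A6b**. His Remark 7.2 states that second moments cannot be enough for polygons.

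#### *Examples*

Take $n$ points in the plane and centered variables whose sum over any $m$ points has variance at most $m^h$, with $1\le h<2$. Consider the maximal sum over polygons with a bounded number of vertices. We shall see that its largest possible second moment has order
$$n^{3/2}\quad(h<3/2),\qquad n^{3/2}\log^2n\quad(h=3/2),\qquad n^h\quad(h>3/2).$$
Thus polygons cost more than rectangles only when $h\le3/2$, and the resulting exponent is always less than $2$.

Suppose instead that sums of $m$ terms have $L^p$ norm at most $\sqrt m$. For half-spaces of $\mathbb R^d$, the largest possible $L^p$ norm of the maximal sum has order
$$n^{(2d-1)/(2d-2+p)}\quad(2\le p<2d),\qquad\sqrt n\log n\quad(p=2d),\qquad\sqrt n\quad(p>2d).$$

#### *Aim of the paper*

We ask which maximal inequality follows from a bound of the type **A6a** on a single moment, when the sets are not rectangles.

#### *Techniques*

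The upper bounds use two decompositions of a set. One is built from matchings with low crossing number [5]. The other is a chaining stopped at an intermediate scale, as in discrepancy theory [12].

The lower bounds use fields concentrated near a random hyperplane, whose sums are controlled by the Radon transform. On the critical curve, we combine the Oberlin–Stein inequality [17] with the Hilbert kernel, which is the basis of Menshov's one-dimensional example (see [10]). In part of the subcritical range, the field lives on a slab much thinner than the typical distance between neighbouring points. There we need a sampling argument in the spirit of Bourgain and Talagrand [3, 18].

#### *Results*

Theorem 3.1 gives the exact order of the maximal sum for all $d\ge2$, $1<p<\infty$ and $\max(1/2,1/p)\le H<1$. Corollary 3.2 shows that **A6a** implies **A6**, with a possibly larger exponent, for every VC class and for no other. Theorem 6.1 applies both halves of Theorem 3.1 to least squares estimation.

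#### *Comparison with earlier work*

Known bounds for general classes rest on chaining and high moments, see Dedecker [6] and El Machkouri, Volný and Wu [8]. The latter need $p>2(V-1)$ when $H=1/2$, where $V$ is the VC index. Combined with Haussler's packing bound [9], their method covers half-spaces for $H>d/p$, so this part of our upper bound is standard. For $p=2$ it gives no power saving over the trivial bound $n$. El Machkouri and Volný [7] give a counterexample to the functional central limit theorem for classes that only satisfy an entropy condition.

For orthogonal series, Vagharshakyan [19] proved an upper bound of Menshov–Rademacher type for right triangles with a vertex at the origin. At the single point $p=2$, $H=1/2$, our order $n^{1-1/(2d)}$ is $\sqrt n$ times the discrepancy of half-spaces [1, 12]. It can be anticipated from that theory, and from its use for range counting by Muthukrishnan and Nikolov [16]. To our knowledge, the critical curve, the critical logarithm and the remaining subcritical orders are new.

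#### *Scope*

The upper bounds hold for every design, so they apply conditionally on a random one. The lower bounds concern the worst case: the extremal variables depend on $n$ and on the design, and they are not stationary.

#### *Notation*

The letters $c,C$ denote positive constants that depend only on $d,p,H$ and the class of sets. The conjugate of an exponent $q$ is $q'$, and $Q=[0,1]^d$.

Section 2 introduces the classes and the exponents, and Section 3 states the main results. Upper and lower bounds are proved in Sections 4 and 5. Section 6 deals with misclassified observations. The Appendix proves the sampling lemma.

## 2. THE CLASSES AND THE ASSOCIATED EXPONENTS

### 2.1. Classes of sets

A class $\mathcal F$ has *primal exponent* $d$ if it has at most $Cm^d$ traces on any $m$ points. It has *dual exponent* $d$ if any $m$ of its members cut the space into at most $Cm^d$ nonempty atoms.

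The class $\mathcal H$ of open or closed half-spaces of $\mathbb R^d$ has primal and dual exponent $d$. Let $\mathcal P_\ell$ be the class of Boolean combinations of at most $\ell$ half-spaces. It has dual exponent $d$ for every $\ell$, as does any class of semialgebraic subsets of $\mathbb R^d$ of bounded complexity. A class of VC-dimension $V$ has dual exponent $2^{V+1}$, by [2] and Sauer's lemma.

We quote two results, due to Chazelle and Welzl [5] and Haussler [9]; see [13, Chap. 5]. In both, $d>1$ and points may be repeated.

**F1:** If $\mathcal F$ has dual exponent $d$, then any even number $\nu$ of points can be split into pairs so that each $F\in\mathcal F$ separates at most $C\nu^{1-1/d}$ pairs.

**F2:** If $\mathcal F$ has primal exponent $d$ and $1\le\delta\le n$, then a family of traces on $n$ points whose pairwise symmetric differences have more than $\delta$ elements has at most $C(n/\delta)^d$ members.

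### 2.2. The critical curve

From now on,
$$d\ge2,\qquad1<p<\infty,\qquad\max(1/2,1/p)\le H<1.$$
The exponent $h$ of [4] is $2H$.

**Definition 2.1.** Set
$$\alpha=1-\frac{p-1}{pd},\qquad\beta=\frac{d-H}{d-1+p(1-H)},\qquad H_c=\min\Big(\alpha,\frac dp\Big),$$
and
$$\Phi(n)=\begin{cases}n^H&\text{if }H>H_c,\\ n^H\log(en)&\text{if }H=H_c,\\ n^{\min(\alpha,\beta)}&\text{if }H<H_c.\end{cases}$$

**Proposition 2.2.**

- (i) *$H_c=\alpha$ if and only if $p\le d+1$.*
- (ii) *$\beta>H$ if and only if $H<d/p$, and $\beta<\alpha$ if and only if $H<1-1/p$.*
- (iii) *The power of $n$ in $\Phi(n)$ lies in $(1/p,1)$.*
- (iv) *The solution $k\in[1,n]$ of $k^{1-H}=(n/k)^{(d-1)/p}$ satisfies $k^H(n/k)^{d/p}=k(n/k)^{1/p}=n^\beta$.*

*Proof.* Items (i) and (iv) are direct computations. For (ii), note that
$$\beta-H=\frac{(1-H)(d-pH)}{d-1+p(1-H)},$$
and that $\beta$ increases with $H$, with value $\alpha$ at $H=1-1/p$ and $1$ at $H=1$. Item (iii) follows from (ii) and from $\alpha-1/p=(1-1/p)(1-1/d)>0$. $\square$

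## 3. MOMENT ASSUMPTION AND MAIN RESULTS

### 3.1. The order of the maximal sum

Let $x_1,\dots,x_n$ be a design and $Z_1,\dots,Z_n$ real random variables. For a set $I$ of indices, put $\Sigma(I)=\sum_{i\in I}Z_i$. For a subset $F$ of the space, put $\Sigma(F)=\Sigma(\{i:x_i\in F\})$. Our only assumption is

**M:** For every $I\subset\{1,\dots,n\}$, $\ \|\Sigma(I)\|_p\le|I|^H$.

Let $\mathcal H^+$ consist of the half-spaces $\{\theta\cdot x>t\}$ and $\{\theta\cdot x\ge t\}$ with $|\theta|=1$ and $\theta_d\ge1/2$. We state the lower bound for this smaller class because Section 6 needs it.

**Theorem 3.1.**

(i) *Let $\mathcal F=\mathcal H$, or let $d=2$ and $\mathcal F=\mathcal P_\ell$. For every design, Assumption **M** implies*
$$\Big\|\sup_{F\in\mathcal F}|\Sigma(F)|\Big\|_p\le C\,\Phi(n).$$
*If $p\le d+1$ and $H\ge1-1/p$, in particular if $p=2$, this holds for every class of dual exponent $d$.*

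(ii) *Draw the design points independently and uniformly in $Q$. With probability tending to one, the resulting design admits a symmetric random vector $(Z_i)$ that satisfies Assumption **M** and*
$$\mathbb E\sup_{F\in\mathcal H^+}|\Sigma(F)|\ge c\,\Phi(n).$$

### 3.2. Back to second moments

Suppose that singletons are measurable, and let $n(G)$ be the number of design points in $G$. For a fixed design, the two assumptions of [4] read as follows.

**A6a**$(h)$**:** For every measurable $G$, $\ \mathbb E\,\Sigma(G)^2\le C_0\,n(G)^h$.

**A6**$(h')$**:** For every measurable $G$ and $\delta>0$, $\ \mathbb P\big(\sup_{F\in\mathcal F}|\Sigma(F\cap G)|\ge\delta\big)\le C_1\delta^{-2}n(G)^{h'}$.

We say that the first *implies* the second if it does so with a constant $C_1$ independent of $n$, of the design and of the variables.

**Corollary 3.2.** *Let $1\le h<2$.*

- (i) ***A6a**$(h)$ implies **A6**$(h')$ for some $h'<2$ if and only if $\mathcal F$ has finite VC-dimension.*
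- (ii) *Suppose that $\mathcal F\supset\mathcal H$ has dual exponent $d$, for instance $\mathcal F=\mathcal P_\ell$. If $h\ne2-1/d$, the implication holds exactly when $h'\ge\max(h,2-1/d)$. If $h=2-1/d$, it holds exactly when $h'>h$.*

*Proof.* Take $p=2$ and $H=h/2$, and normalize $C_0=1$. For distinct design points, **A6a** is Assumption **M**.

If there are ties, replace each $Z_i$ by the mean of the variables that share its location. This changes no $\Sigma(G)$. The new sum over $I$ is $\int_0^1\Sigma(\{f>u\})\,du$, where $f(x)$ is the fraction of the indices located at $x$ that belong to $I$. Since $\int_0^1n(\{f>u\})\,du=|I|$, the inequalities of Minkowski and Jensen give **M**.

For sufficiency in both items, apply Theorem 3.1(i) to the points in $G$, then Markov's inequality. Here $2\alpha=2-1/d$, and every VC class has a finite dual exponent.

Conversely, **A6**$(h')$ gives $\mathbb E\sup_F|\Sigma(F)|\le Cn^{h'/2}$. Comparison with Theorem 3.1(ii) completes (ii). If $\mathcal F$ shatters sets of every size $n$, put independent signs on such a set. They satisfy **A6a**$(h)$, whereas $\sup_F|\Sigma(F)|\ge n/2$. This completes (i). $\square$

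**Remark 3.3** (on Assumption **A6b**)**.** By item (i), Proposition 7.3 of [4] remains true with **A6a** in place of **A6b**. Item (ii) gives the precise content of Remark 7.2 of [4]: for polygons with a bounded number of vertices, the exponent cannot be preserved when $h\le3/2$.

## 4. UPPER BOUNDS VIA MATCHINGS AND CHAINING

Assumption **M** is in force in this section. Adding points that carry the variable $0$ preserves it, so we may suppose $n=2^J$.

### 4.1. Using the dual exponent

**Proposition 4.1.** *If $\mathcal F$ has dual exponent $d$, then*
$$\Big\|\sup_{F\in\mathcal F}|\Sigma(F)|\Big\|_p\le Cn^H\sum_{j=0}^J2^{j(\alpha-H)}.$$

*Proof.* For $0\le j\le J$, we build a set $R_j$ of $\nu_j=n2^{-j}$ indices, and a partition of $\{1,\dots,n\}$ into blocks $B_j(i)$, $i\in R_j$, of size $2^j$.

Start with $R_0=\{1,\dots,n\}$ and $B_0(i)=\{i\}$. Given $R_j$, pair its elements according to **F1**. From each pair $(i,i')$, keep $i$ in $R_{j+1}$ and set $B_{j+1}(i)=B_j(i)\cup B_j(i')$.

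For $F\in\mathcal F$, let $F_j$ be the union of the blocks $B_j(i)$ with $x_i\in F$. Then $\Sigma(F_0)=\Sigma(F)$, and $F_J$ is either empty or the whole index set. Moreover,
$$\Sigma(F_j)-\Sigma(F_{j+1})=\sum_{(i,i')}\big(\mathbb 1_F(x_{i'})-\mathbb 1_F(x_i)\big)\,\Sigma(B_j(i')).$$
At most $C\nu_j^{1-1/d}$ terms are nonzero. Hölder's inequality therefore gives
$$|\Sigma(F_j)-\Sigma(F_{j+1})|\le C\nu_j^{(1-1/d)(1-1/p)}\Big(\sum_{i\in R_j}|\Sigma(B_j(i))|^p\Big)^{1/p}.$$
The right side does not depend on $F$. Its $L^p$ norm is at most
$$C\nu_j^{(1-1/d)(1-1/p)+1/p}(n/\nu_j)^H=Cn^H\nu_j^{\alpha-H}.$$
Sum over $j$. $\square$

### 4.2. Using the primal exponent

**Proposition 4.2.** *If $\mathcal F$ has primal exponent $d$, then $\|\sup_F|\Sigma(F)|\|_p$ is at most $Cn^H$, $Cn^H\log(en)$ or $Cn^\beta$, according as $H>d/p$, $H=d/p$ or $H<d/p$.*

*Proof.* Fix $k\in[1,n]$ and put $j_0=\lfloor\log_2(n/k)\rfloor$. The distance between two traces is the size of their symmetric difference. For $0\le j\le j_0$, let $\mathcal N_j$ be a maximal family of traces at mutual distances greater than $n2^{-j}$. Then $\mathcal N_0=\{A_0\}$ is a single trace, and $|\mathcal N_j|\le C2^{jd}$ by **F2**.

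Each $A\in\mathcal N_j$ is within $n2^{1-j}$ of some $\pi A\in\mathcal N_{j-1}$, and each trace is within $2k$ of $\mathcal N_{j_0}$. Hence
$$\sup_F|\Sigma(F)|\le|\Sigma(A_0)|+\sum_{j=1}^{j_0}\max_{A\in\mathcal N_j}|\Sigma(A)-\Sigma(\pi A)|+(2k)^{1-1/p}\Big(\sum_{i=1}^n|Z_i|^p\Big)^{1/p}.$$
Write $\Sigma(A)-\Sigma(\pi A)=\Sigma(A\setminus\pi A)-\Sigma(\pi A\setminus A)$, and bound each maximum by the corresponding $\ell^p$ norm. This gives
$$\Big\|\sup_F|\Sigma(F)|\Big\|_p\le Cn^H\sum_{j=0}^{j_0}2^{j(d/p-H)}+Ck(n/k)^{1/p}.$$
If $H\ge d/p$, take $k=1$. Otherwise take $k$ from Proposition 2.2(iv). $\square$

### 4.3. Proof of Theorem 3.1(i)

For $\mathcal H$, take the smaller of the two bounds above. If $p\le d+1$ and $H\ge1-1/p$, then $H_c=\min(\alpha,\beta)=\alpha$, so Proposition 4.1 alone suffices.

It remains to treat $\mathcal P_\ell$ in the plane. Rotate so that distinct design locations have distinct abscissae, and index the points by increasing abscissa.

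Given $F\in\mathcal P_\ell$, draw its vertical boundary lines, and the vertical lines through the crossings of its boundary lines. In each open strip so obtained, the boundary lines do not cross. There, $\mathbb 1_F$ is a signed sum of at most $2\ell+1$ terms, each the constant $1$ or the indicator of a half-plane. Each vertical line contains at most one design location.

Thus $\Sigma(F)$ is a signed sum of $O(\ell^3)$ quantities $\sum_{i\in I}Z_i\mathbb 1_{F'}(x_i)$, where $I$ is an interval of indices and $F'\in\mathcal H$. Let $W(I)$ be the supremum over $F'$ of the absolute value of this quantity. An interval is a disjoint union of dyadic intervals, with at most two of each length. Therefore
$$\Big\|\sup_{F\in\mathcal P_\ell}|\Sigma(F)|\Big\|_p\le C\sum_{j=0}^J\Big(\sum_{I\text{ dyadic},\ |I|=n2^{-j}}\|W(I)\|_p^p\Big)^{1/p}\le C\sum_{j=0}^J2^{j/p}\,\Phi(n2^{-j}).$$
By Proposition 2.2(iii), this is at most $C\Phi(n)$. $\square$

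## 5. LOWER BOUNDS VIA THE RADON TRANSFORM

This section proves Theorem 3.1(ii). We suppose that $n$ is large, and $\varepsilon$ denotes a random sign independent of everything else. When $H>H_c$, it suffices to take $Z_i=\varepsilon n^{H-1}$ and a half-space containing $Q$. Sections 5.2–5.4 cover the other cases.

### 5.1. Random hyperplanes

Equip $\Omega=S^{d-1}\times\mathbb R$ with the measure $d\theta\,dt$. Let $Rf(\theta,t)$ be the integral of $f$ over the hyperplane $\{\theta\cdot x=t\}$.

Fix a smooth, compactly supported function $\varphi$ on $\mathbb R$ that equals $1$ on $[0,1]$ and whose moments of orders $0,\dots,d-1$ vanish. Then $|\hat\varphi(\rho)|^2\le C|\rho|^{d-1}$ for all $\rho$. For $0<w\le1$, set
$$T_wf(\theta,t)=\int_Qf(x)\,\varphi\Big(\frac{\theta\cdot x-t}{w}\Big)\,dx.$$

**Lemma 5.1.** *Let $f$ be supported in $Q$.*

- (i) *If $H\le H_c$, then $\|Rf\|_p\le C\|f\|_{1/H}$.*
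- (ii) *If $0\le b\le a\le1$, then $\|T_wf\|_{1/b}\le Cw^{\gamma}\|f\|_{1/a}$, where $\gamma=d(1-a)+b$ if $a+b\ge1$, and $\gamma=1-a+db$ if $a+b\le1$.*

*Proof.* (i) Oberlin and Stein [17] proved that $\|Rf\|_{d+1}\le C\|f\|_{(d+1)/d}$. The operator $R$ is also bounded from $L^1(Q)$ to $L^1$ and from $L^\infty(Q)$ to $L^\infty$. Interpolation with the first of these bounds gives the claim for $H=\alpha$, $p\le d+1$. Interpolation with the second gives it for $H=d/p$, $p\ge d+1$. Smaller values of $H$ follow from Hölder's inequality on $Q$.

(ii) Directly from the definition, $T_w$ has norm at most $C$ from $L^1$ to $L^\infty$. It has norm at most $Cw$ from $L^1$ to $L^1$ and from $L^\infty$ to $L^\infty$. By Plancherel's theorem in $t$ and polar coordinates,
$$\|T_wf\|_2^2=C\iint w^2|\hat\varphi(w\rho)|^2|\hat f(\rho\theta)|^2\,d\rho\,d\theta\le Cw^{d+1}\|f\|_2^2.$$
So the claim holds at $(a,b)=(1,0),(1,1),(0,0),(1/2,1/2)$. The exponent $\gamma$ is affine on each of the two triangles in the statement, and the Riesz–Thorin theorem concludes. $\square$

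In the constructions below, $(\theta,t)$ is uniform on $\{\theta_d\ge1/2\}\times[-2\sqrt d,2\sqrt d]$, and $D(x)=\theta\cdot x-t$. This law has a bounded density on $\Omega$. For each $x\in Q$, the variable $D(x)$ has density $1/(4\sqrt d)$ on $[0,1]$.

Two of the constructions share a discretization. Cut $Q$ into $m^d$ equal cubes, with $m=\lceil n^{1/d}\rceil$. Their diameter is $\delta=\sqrt d/m$. For a uniform design, the number of occupied cubes has mean at least $(1-1/e)n$, and variance at most $n$ by the Efron–Stein inequality. With probability tending to one, it is at least $n/2$. Fix such a design.

Select one index $i$ in each occupied cube, and call that cube $V_i$. For the other indices, set $V_i=\emptyset$. Given a bounded function $g$ and $\lambda>0$, define
$$Z_i=\varepsilon\lambda\int_{V_i}g(D(x))\,dx.\tag{1}$$
Then $\Sigma(I)$ is the same integral over $V_I=\bigcup_{i\in I}V_i$, a set of volume at most $|I|/n$.

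### 5.2. The critical case

Let $H=H_c$, and take $g(s)=s^{-1}\mathbb 1\{|s|>\delta\}$ in (1). For fixed $\theta$, the integral over $V_I$ is a truncated Hilbert transform of $R\mathbb 1_{V_I}(\theta,\cdot)$. These transforms are bounded on $L^p(\mathbb R)$ uniformly in $\delta$. By Lemma 5.1(i),
$$\|\Sigma(I)\|_p\le C\lambda\|R\mathbb 1_{V_I}\|_p\le C\lambda(|I|/n)^H.$$
So **M** holds with $\lambda=cn^H$.

Consider the random half-space $F=\{D>2\delta\}\in\mathcal H^+$. If $x_i\in F$, then $\delta<D\le2D(x_i)$ on $V_i$. All terms of $\Sigma(F)$ thus have the same sign, and
$$\mathbb E|\Sigma(F)|\ge\lambda m^{-d}\cdot\frac n2\cdot\frac1{4\sqrt d}\int_{2\delta}^1\frac{ds}{2s}\ge cn^H\log n.$$

**Remark 5.2** (on bounded fields)**.** This argument works for every $H\le H_c$, and also with $\delta=\max(\sqrt d/m,\,n^{H-1})$. In that case $|Z_i|\le C$. Hence the bound $Cn^H$ fails for all $H\le H_c$, even among uniformly bounded variables.

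### 5.3. The subcritical case with $H\ge1-1/p$

Take $w=3\delta$ and $g(s)=\varphi(s/w)$ in (1). By Lemma 5.1(ii) with $(a,b)=(H,1/p)$, Assumption **M** holds with
$$\lambda=cn^Hw^{-d(1-H)-1/p}.$$
Let $U=\{\delta\le D\le2\delta\}$. If $x_i\in U$, then $g(D)=1$ on $V_i$. Therefore
$$\mathbb E|\Sigma(U)|\ge c\lambda w\ge cn^{H+(1-H)-(1-1/p)/d}=cn^\alpha.$$
The slab $U$ is the difference of two nested members of $\mathcal H^+$. Since $\Phi(n)=n^\alpha$ here, this case is proved.

**Remark 5.3** (on orthonormal systems)**.** Let $p=2$ and $H=1/2$. Applied to $\sum_ia_i\mathbb 1_{V_i}$, Lemma 5.1(ii) shows that the covariance matrix $\Gamma$ of this example satisfies $\Gamma\le\mathrm{Id}$. Add an independent centered Gaussian vector with covariance $\mathrm{Id}-\Gamma$. By Jensen's inequality, the expected supremum does not decrease. So the order $n^{1-1/(2d)}$ is attained by orthonormal variables.

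### 5.4. The subcritical case with $H<1-1/p$

Now $\Phi(n)=n^\beta$. The relevant slabs are thinner than the cubes, so we evaluate the field at the design points without averaging. We need the following lemma, which is proved in the Appendix.

**Lemma 5.4.** *Fix $q,r\in[2,\infty)$ and $\eta>0$. For each $n$, let $(v_x)_{x\in Q}$ be a family in $L^q(\Omega)$, let $\mathcal Y\subset L^{q'}(\Omega)$, and write $f_y(x)=\langle v_x,y\rangle$. Suppose that each $f_y$, $y\in\mathcal Y$, is $n^2$-Lipschitz, and that*
$$\|v_x\|_q\|y\|_{q'}\le a,\qquad n\int_Q|f_y|^r\le b^r\qquad(x\in Q,\ y\in\mathcal Y),$$
*where $a,b\in(0,1]$ and $\min(a,b)\le n^{-\eta}$. Let $X_1,\dots,X_n$ be independent and uniform in $Q$. Then, with probability tending to one,*
$$\sum_{i\in I}|f_y(X_i)|\le C|I|^{1-1/r}\quad\text{for all }y\in\mathcal Y\text{ and }I\subset\{1,\dots,n\},$$
*where $C$ depends only on $d,q,r,\eta$.*

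Put $r=1/(1-H)$, so that $2\le r<p$. Take $k$ from Proposition 2.2(iv) and set $w=k/n$. Then $w$ is a fixed negative power of $n$, $w\ge1/n$, and $(nw)^{1/r}=w^{-(d-1)/p}$. Define
$$v_x(\theta,t)=w^{-1/p}\,\varphi\Big(\frac{\theta\cdot x-t}{w}\Big),\qquad f_y(x)=\langle v_x,y\rangle=w^{-1/p}\,T_w^*y(x).$$
For $r\le q<\infty$, we have
$$\|v_x\|_q\le Cw^{1/q-1/p},\qquad n^{1/r}\|f_y\|_{L^r(Q)}\le Cw^{d(1/q-1/p)}\|y\|_{q'}.\tag{2}$$
The first bound is a change of variables. For the second, Lemma 5.1(ii) at the point $(H,1/q)$ and duality give $\|T_w^*y\|_r\le Cw^{1/r+d/q}\|y\|_{q'}$. We also have $\|v_x-v_{x'}\|_p\le C|x-x'|/w$, so $f_y$ is $n^2$-Lipschitz whenever $\|y\|_{p'}\le1$.

At $q=p$, both bounds in (2) are of order one, whereas Lemma 5.4 requires one of them to be small. We therefore split each $y$ in the unit ball of $L^{p'}(\Omega)$ as
$$y=y_1+y_2,\qquad y_1=y\,\mathbb 1\{|y|^{p'}>w^{-3/2}\}.$$
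Both parts remain in that ball, and
$$\|y_1\|_{(2p)'}\le w^{3/(4p)},\qquad\|y_2\|_{r'}\le w^{-\frac32(1/r-1/p)}.$$
Inserting these bounds in (2), we get
$$\|v_x\|_{2p}\|y_1\|_{(2p)'}\le Cw^{1/(4p)},\qquad n^{1/r}\|f_{y_1}\|_r\le C,$$
and
$$\|v_x\|_p\|y_2\|_{p'}\le C,\qquad n^{1/r}\|f_{y_2}\|_r\le Cw^{(d-3/2)(1/r-1/p)}.$$
Both powers of $w$ are positive, because $d\ge2$ and $r<p$. After division by a constant, Lemma 5.4 applies to the set of all $y_1$ with $q=2p$, and to the set of all $y_2$ with $q=p$. Thus, with probability tending to one, the design satisfies
$$\Big\|\sum_{i\in I}v_{x_i}\Big\|_p=\sup_{\|y\|_{p'}\le1}\sum_{i\in I}f_y(x_i)\le C|I|^H\qquad\text{for all }I.$$

For such a design, $Z_i=c\,\varepsilon\,v_{x_i}(\theta,t)$ satisfies **M**. On the slab $U=\{0\le D\le w\}$, every $Z_i$ equals $c\,\varepsilon w^{-1/p}$. Hence
$$\mathbb E|\Sigma(U)|\ge cnw^{1-1/p}=ck(n/k)^{1/p}=cn^\beta.$$
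Again $U$ is a difference of nested members of $\mathcal H^+$. This completes the proof of Theorem 3.1. $\square$

## 6. THE TAIL OF THE NUMBER OF MISCLASSIFIED OBSERVATIONS

### 6.1. The model and the estimator

For random designs, Proposition 5.6 of [4] bounds the number of misclassified observations by $O_P(1)$ when $d=1$, and by a slowly growing quantity when $d\ge2$. We determine its tail in the simplest multidimensional model.

Let $X_1,\dots,X_n$ be independent and uniform in $\mathcal X=[0,1]^{d-1}\times[-1/2,1/2]$, and let $\tau^*=\{x_d>0\}$. One observes
$$Y_i=\mathbb 1\{X_i\in\tau^*\}+Z_i.$$
Call the noise *admissible* if, conditionally on the design, it is centered and satisfies **M**. Its conditional law may depend on the design.

Let $\hat\tau_n$ minimize $\sum_i(Y_i-\mathbb 1\{X_i\in\tau\})^2$ over $\tau\in\mathcal H$. Let $N(\tau)$ be the number of design points in $\tau\,\Delta\,\tau^*$. Subtracting the value of the contrast at $\tau^*$, we see that $\hat\tau_n$ minimizes
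$$U_n(\tau)=N(\tau)+2\Sigma(\tau^*\setminus\tau)-2\Sigma(\tau\setminus\tau^*).$$

### 6.2. The exact order of the tail

**Theorem 6.1.** *For every admissible noise and all $n,z\ge1$,*
$$\mathbb P\big(N(\hat\tau_n)\ge z\big)\le C\big(\Phi(z)/z\big)^p.$$
*Conversely, whenever $C\le z\le cn$, some admissible noise makes this probability at least $c(\Phi(z)/z)^p$.*

**Remark 6.2.** In particular, $N(\hat\tau_n)=O_P(1)$ in every dimension. For $p=2$, the worst-case tail has order $z^{-1/d}$, $z^{-1/d}\log^2z$ or $z^{h-2}$, according as $h$ is less than, equal to or greater than $2-1/d$. Below that threshold, it does not depend on $h$.

*Proof.* For $u=2^{-j}$, $j\ge1$, cut $B_u=[0,1]^{d-1}\times[-u,u]$ into a grid of $K^d$ equal boxes. We claim that some $K=K(d)$ has the following property: if $\tau\,\Delta\,\tau^*$ contains a point of $B_u$ with $|x_d|\ge u/2$, then it contains one of the boxes.

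To see this, rescale to $u=1$ and suppose that each $K$ has a counterexample $\tau_K$, with parameters $(\theta_K,t_K)$. We may take $t_K$ bounded without changing $\tau_K\cap B_1$. Pass to a subsequence with limit $(\theta,t)$. If the limit is $(e_d,0)$, then $(\tau_K\,\Delta\,\tau^*)\cap B_1$ eventually lies in $\{|x_d|<1/2\}$. Otherwise, $\theta\cdot x-t$ and $x_d$ have strictly opposite signs on some closed ball in $B_1$. For large $K$, this ball lies in $\tau_K\,\Delta\,\tau^*$ and contains a box. Both cases are contradictory.

Let $E(u_0)$ be the event that, for all dyadic $u\ge u_0$, every box of $B_u$ contains between half and twice its expected number of points. For $nu_0\ge1$, Chernoff's bound gives $\mathbb P(E(u_0)^c)\le Ce^{-cnu_0}$. On $E(u_0)$, for dyadic $u\ge u_0$:

- (a) $B_u$ contains at most $4nu$ design points;
- (b) if $\tau$ misclassifies a point with $u/2\le|x_d|\le u$, then $N(\tau)\ge nu/K^d$.

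*Upper bound.* We may suppose $8\le z\le n$. Choose a dyadic $u_0$ with $z/8\le nu_0<z/4$. Suppose that $E(u_0)$ holds and $N(\hat\tau_n)\ge z$. Let $u$ be the smallest dyadic number such that $B_u$ contains all misclassified points. By (a), $u>u_0$. By (b) and $U_n(\hat\tau_n)\le0$,
$$\frac{nu}{K^d}\le2\sup_{F\in\mathcal H}|\Sigma(F\cap B_u\cap\tau^*)|+2\sup_{F\in\mathcal H}|\Sigma((F\cap B_u)\setminus\tau^*)|.$$
For each fixed $u$, this inequality has conditional probability at most $C(\Phi(4nu)/(nu))^p$, by (a), Theorem 3.1(i) and Markov's inequality. By Proposition 2.2(iii), the sum over dyadic $u>u_0$ is at most $C(\Phi(z)/z)^p$. So is $\mathbb P(E(u_0)^c)$.

*Lower bound.* Choose a dyadic $u$ with $K^dz\le nu<2K^dz$. Let $m$ be the number of design points in $\Lambda=[0,1]^{d-1}\times[-u,-u/2]$. Identify $\Lambda$ with $Q$ by an increasing affine change of the last coordinate. Given their indices, these $m$ points are independent and uniform in $Q$.

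For $z$ large, the following three events hold together with probability at least $1/2$: the event $E(u)$, the bounds $nu/4\le m\le nu$, and the conclusion of Theorem 3.1(ii) for these $m$ points. On all other designs, take zero noise.

On a good design, let $(Z_i')$ be the vector constructed in Section 5, with sums $\Sigma'$. Both parts of Theorem 3.1, the Paley–Zygmund inequality and symmetry show that, with probability at least $c$, some $F\in\mathcal H^+$ satisfies $\Sigma'(F)\ge c_1\Phi(m)$.

Put $\kappa=Am/\Phi(m)$, where $A$ is a large constant, so that $\kappa\ge1$. Let $\xi$ be an independent Bernoulli variable with mean $\kappa^{-p}$. Set $Z_i=\kappa\xi Z_i'$ in $\Lambda$, and $Z_i=0$ elsewhere. This noise is admissible.

Suppose that $\xi=1$ and that such an $F$ exists. Without changing its trace, we may assume that the boundary of $F$ meets $Q$. Since $\theta_d\ge1/2$, that boundary has bounded slope. In the original coordinates, it follows that $(F\,\Delta\,\tau^*)\cap\mathcal X\subset B_{u'}$, where $u'/u$ is a power of two depending only on $d$. Here $u'\le1/2$ because $z\le cn$.

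By (a), $N(F)\le Cm$. For $A$ large enough,
$$U_n(\hat\tau_n)\le U_n(F)\le Cm-2Ac_1m<0.$$
A half-space that contains no design point of $\Lambda$ has $U_n\ge0$. Hence $\hat\tau_n$ misclassifies a point of $\Lambda$, and (b) gives $N(\hat\tau_n)\ge z$. All this happens with probability at least $c(\Phi(z)/z)^p$, since $m$ is of order $z$. $\square$

## 7. APPENDIX: PROOF OF LEMMA 5.4

### 7.1. A covering bound

We first show that for $1/n\le s\le a$, there is a set $\mathcal Y_s\subset\mathcal Y$ with
$$\log|\mathcal Y_s|\le C_2(a/s)^2\log n,\tag{3}$$
such that every $f_y$ is uniformly within $4s$ of some $f_{y'}$ with $y'\in\mathcal Y_s$. This is essentially Zhang's bound [20], and we include its perceptron-type proof.

Put $S=\sup_x\|v_x\|_q$ and $\rho=\sup_{\mathcal Y}\|y\|_{q'}$, so that $S\rho\le a$. Let $\mathcal G$ be an $n^{-3}$-net of $Q$ with at most $Cn^{3d}$ points. Since $q\ge2$, the function $\Psi(u)=\|u\|_q^2/2$ satisfies the standard smoothness inequality
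$$\Psi(u+v)\le\Psi(u)+\langle v,\nabla\Psi(u)\rangle+\frac{q-1}2\|v\|_q^2.$$

Fix $y\in\mathcal Y$ and start from $u=0$. As long as some $v\in\{\pm v_x:x\in\mathcal G\}$ satisfies $\langle v,y-\nabla\Psi(u)\rangle>s$, replace $u$ by
$$u+\frac{s}{(q-1)S^2}\,v.$$
Each step decreases $\Psi(u)-\langle u,y\rangle$ by at least $s^2/(2(q-1)S^2)$. This quantity starts at $0$ and is never less than $-\rho^2/2$. So the procedure stops after at most $(q-1)(a/s)^2$ steps.

As $y$ varies, the final $u$ therefore takes at most $(2|\mathcal G|+1)^{(q-1)(a/s)^2}$ values. If $y$ and $y'$ lead to the same value, then $|f_y-f_{y'}|\le2s$ on $\mathcal G$. By the Lipschitz condition, $|f_y-f_{y'}|\le2s+2/n\le4s$ on $Q$. Keeping one $y$ for each final value proves (3).

### 7.2. Counting large values

Let $s\in[1/n,a]$ be a power of two, and let $y\in\mathcal Y_s$. The number of indices $i$ with $|f_y(X_i)|>s$ is binomial, with mean at most $(b/s)^r$. For $A\ge e^2$, Chernoff's bound shows that it exceeds $As^{-r}$ with probability at most $(eb^r/A)^{As^{-r}}$.

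Since $s^{-2}\le s^{-r}$, (3) shows that the probability that this happens for some $y\in\mathcal Y_s$ is at most
$$\exp\Big(-s^{-r}\big[A+Ar\log(1/b)-C_2a^2\log n\big]\Big).\tag{4}$$
Choose $A$ so that also $Ar\eta\ge C_2+1$. If $b\le n^{-\eta}$, the bracket is at least $\log n$, and $s^{-r}\ge1$. If $a\le n^{-\eta}$, the bracket is at least $1$ for large $n$, and $s^{-r}\ge n^\eta$. In both cases, (4) is at most $1/n$ for large $n$.

There are $O(\log n)$ values of $s$. Hence, with probability tending to one,
$$\#\{i:|f_y(X_i)|>5s\}\le As^{-r}$$
for all $y\in\mathcal Y$ and all these values of $s$. The same inequality is trivial for $s>a$, since $|f_y|\le a$, and for $s<1/n$, since then $s^{-r}>n$. It thus holds for every power of two.

Consequently, the $j$-th largest of the numbers $|f_y(X_i)|$ is at most $Cj^{-1/r}$. Summing over $j\le|I|$ proves the lemma. $\square$
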